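# kNN local linear estimation of the conditional density for polynomially mixing functional fields: sharp rate exponents for an arbitrary size function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $k$ nearest neighbors (kNN) local linear estimator of a conditional density, given a functional covariate observed at $N$ sites of $\mathbb Z^M$. The mixing coefficient between sets $G,G'$ is at most $\Psi(|G|,|G'|)\operatorname{dist}(G,G')^{-Ma}$, with $a\ge2$. Under Hölder, local dependence and design conditions, we prove an almost complete bound, uniform in the response and in both numbers of neighbors $k,l$, with no restriction on the size function $\Psi$. When $k$ and $l$ are powers of $N$, the exponent of its stochastic term cannot be improved for this estimator. When $\Psi$ grows polynomially with degree $\vartheta\ge1$, we prove a second bound, whose exponent is sharp for $\vartheta<a$. It gives the rate of independent data if $a>\vartheta+1$ and $kl/N\ge N^\gamma$ with $\gamma>4/(a+1)$. That rate can fail if either strict inequality is reversed. The upper bounds extend to the conditional mode.

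**Keywords:** $k$ nearest neighbors; spatial functional data; local linear estimation; conditional density; strong mixing; Fuk–Nagaev inequality

**Mathematics Subject Classification:** 62G07, 62G20, 60G60, 60E15

## 1. Introduction

A conditional density describes features of a response, such as skewness or several modes, that a regression function misses. For functional covariates, kernel methods are developed in Ferraty and Vieu [2], and local linear methods in Barrientos-Marin et al. [3] and Demongeot et al. [4]. Nearest neighbor bandwidths are usually selected from the data, which calls for bounds that are uniform in the number of neighbors. For independent data, such bounds were obtained by Kara et al. [5] and Almanjahie et al. [6].

For spatial data, Laksaci et al. [7] treated local linear estimation with deterministic bandwidths. The closest work to ours is Alshahrani et al. [1], who use $k$ neighbors for the covariate and $l$ for the response. Their main theorem states the almost complete (a.co.) rate
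$$\zeta^{-1}(k_2/N)^{\varpi_1}+(l_2/N)^{\varpi_2}+\sqrt{N\log N/(k_1l_1)}$$
uniformly over $k_1\le k\le k_2$ and $l_1\le l\le l_2$. Here $\zeta$ is the small ball probability and $\varpi_1,\varpi_2$ are Hölder exponents.

That theorem rests on the blocking method of Tran [8] and Carbon et al. [9]. The method applies the mixing condition to sets as large as the sample, so the growth of $\Psi$ must be restricted. If $\Psi$ has degree $\vartheta$, blocking leaves a remainder $N^{1+\vartheta}\lambda^{-1-a}$, up to logarithms, in the probability of a deviation $\lambda$. Among more recent results, Yuan and Spindler [10] allow polynomial $\Psi$ in an inequality for geometrically mixing fields. Bouka [11] proves convergence in probability of spatial functional kNN regression under polynomial covariance bounds.

We keep the estimator of [1]. Under the hypotheses of Section 3, we improve its theorem in three ways.

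1. We remove every restriction on $\Psi$ and bound the error of each pair $(k,l)$ at its own rate (Theorem 3.1(i)).
2. For polynomial $\Psi$, we obtain the rate of independent data under weaker mixing and bandwidth conditions (Theorem 3.1(ii) and Corollary 3.1).
3. For $k,l$ that are powers of $N$, we construct stationary fields showing that the exponent of the stochastic term is sharp, both for unrestricted $\Psi$ and for $\vartheta<a$ (Theorem 3.3). For unrestricted $\Psi$, this exponent is a maximum over even moment orders and has plateaus as a function of $a$.

Several ingredients are borrowed. The remainder $N\lambda^{-1-a}$ is that of Rio's Fuk–Nagaev inequality for sequences [12]. It is classical that moments of fixed order involve only sets of bounded size [13]. Multiscale decompositions of fields appear in Blanchard et al. [14], under a projective dependence condition. We also use random sparsification in the spirit of Maurey's empirical method, and the iteration of Hoffmann-Jørgensen [15]. Our examples cancel low-degree Fourier coefficients, as in the study of limited independence [16, 17], where the limits of moment bounds are also known [18].

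Section 2 presents the model, Section 3 the results and Section 4 a worked example. Section 5 concludes, and the Appendix contains the remaining proofs.

## 2. Models and estimator

### 2.1. Spatial data

Let $X_{\mathbf i}=(Z_{\mathbf i},W_{\mathbf i})$, $\mathbf i\in\mathbb Z^M$, be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. It is observed on $\mathcal L_{\mathbf n}=\prod_{i\le M}\{1,\dots,n_i\}$, and $N=n_1\cdots n_M$. We consider only windows with $\max n_i\le C_1\min n_i$, for a fixed $C_1>1$. A bound holds a.co. if its failure probabilities are summable over these $\mathbf n$. A failure probability $N^{-1-\eta}$ with $\eta>0$ is sufficient.

For disjoint finite sets of sites, let $\alpha(G,G')$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events determined by the field on $G$ and on $G'$, respectively. Throughout, we assume that for some $a\ge2$ and some finite nondecreasing $\Psi$,
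$$\alpha(G,G')\le\Psi(|G|,|G'|)\operatorname{dist}(G,G')^{-Ma}.\tag{2.1}$$
The two restrictions considered in [1] are
$$\Psi(m_1,m_2)\le C\min(m_1,m_2),\tag{2.2}$$
$$\Psi(m_1,m_2)\le C(m_1+m_2+1)^{\vartheta},\qquad\vartheta\ge1.\tag{2.3}$$
Condition (2.2) implies (2.3) with $\vartheta=1$. We use the standard inequality [13]
$$|\operatorname{Cov}(F,F')|\le4\|F\|_\infty\|F'\|_\infty\,\alpha(\sigma(F),\sigma(F')).\tag{2.4}$$
The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. The estimator

Fix $z\in\mathcal F$, a compact set $\mathcal S\subset\mathbb R$, and locating functions $\wp,\chi$ with $|\wp|=d$. Let $f(\cdot\mid z)$ be the conditional density of $W$ given $Z=z$.

Let $h_k$ be the $k$th smallest of the $d(z,Z_{\mathbf i})$, and $b_l(w)$ the $l$th smallest of the $|W_{\mathbf i}-w|$. Given kernels $L,\delta$ and $h>0$, put
$$L_{\mathbf i}=L(\wp(z,Z_{\mathbf i})/h),\qquad \mathbf v_{\mathbf i}=(1,\chi(Z_{\mathbf i},z)/h)^\top,\qquad\widehat\Gamma(h)=\sum_{\mathbf i\in\mathcal L_{\mathbf n}}L_{\mathbf i}\mathbf v_{\mathbf i}\mathbf v_{\mathbf i}^\top .$$
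The estimator (2.6) of [1] can be written as
$$\tilde f_{k,l}(w\mid z)=(1,0)\,\widehat\Gamma(h)^{-1}\sum_{\mathbf i\in\mathcal L_{\mathbf n}}L_{\mathbf i}\mathbf v_{\mathbf i}\,\frac1b\,\delta\Big(\frac{w-W_{\mathbf i}}b\Big),\qquad h=h_k,\quad b=b_l(w).$$
It is set to $0$ when this expression is undefined.

## 3. Consistency of the kNN estimators

### 3.1. The conditional density estimator

Fix $h_0>0$ and a compact neighborhood $\mathcal S'$ of $\mathcal S$. Write $B(z,h)$ for the closed ball.

- **(H1)** The function $\zeta(h)=\mathbb P(d(z,Z)\le h)$ is continuous, $\zeta(0)=0$, and $\zeta(h)>0$ for $h>0$. We put $\zeta^{-1}(x)=\inf\{h:\zeta(h)\ge x\}$.
- **(H2)** There is $\nu\in[1,a-1]$ such that, for $\mathbf i\ne\mathbf j$ and $\mathcal A=B(z,h)\times I$,
$$\mathbb P(X_{\mathbf i}\in\mathcal A,\ X_{\mathbf j}\in\mathcal A)\le C(\zeta(h)|I|)^{1+1/\nu}.$$
Here $h\le h_0$ or $h=\infty$, and $I$ is an interval in $\mathcal S'$ or $I=\mathbb R$. We use the conventions $\zeta(\infty)=|\mathbb R|=1$.
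- **(H3)** For $z'\in B(z,h_0)$ and $w,w'\in\mathcal S'$, the values $f(w'\mid z')$ are bounded and
$$|f(w'\mid z')-f(w\mid z)|\le C_f\big(d(z,z')^{\varpi_1}+|w-w'|^{\varpi_2}\big),$$
with $\varpi_1,\varpi_2\in(0,1]$. On $\mathcal S'$, the density of $W$ is bounded and at least $c_0\in(0,1]$.
- **(H4)** We have $|\chi(\cdot,z)|\le Cd(z,\cdot)$. For $h\le h_0$, the least eigenvalue of $\Gamma(h)=\mathbb E[L_{\mathbf i}\mathbf v_{\mathbf i}\mathbf v_{\mathbf i}^\top]$ is at least $c\,\zeta(h)$.
- **(H5)** The kernels $L\ge0$ and $\delta$ have bounded variation and vanish outside $[-1,1]$. Moreover, $\int L>0$ and $\int\delta=1$.

**Remark 3.1 (on the hypotheses).** Hypothesis (H2) corresponds to (A2) of [1], together with the bound on pairs of responses used in its proof. It is printed there with $\nu<1/M$. Under mixing, however, the pair probability tends to $\zeta(h)^2$ at large distances, so only $\nu\ge1$ is possible. Given (H3), hypothesis (H2) holds with $\nu=1$ if the pairs have uniformly bounded densities with respect to the product of their marginals.

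We need neither the entropy condition (A8) of [1] nor differentiable kernels. On the other hand, we assume that $\zeta$ is continuous and that $\delta$ has compact support. We also state two conditions that the argument in [1] uses implicitly: the bounds on the density of $W$, and the nondegeneracy in (H4).

Put $s=kl/N$. For $\varepsilon\in(0,1)$ and an integer $u\ge1$, define
$$r_u(k,l)=N^\varepsilon\left(\frac{(N^2/l)^{1/(2u)}}{\sqrt s}+\frac{N^{1-(a-1)/\max(2u,\,a+1)}}{s}\right),\tag{3.1}$$
$$\bar r_\vartheta(k,l)=\sqrt{\frac{\log N}s}+N^\varepsilon\left(\frac{N^{2/(a+1)}}s+\sqrt{\frac{N^{1-(a-1)/\vartheta}}s}\right).\tag{3.2}$$

**Theorem 3.1.** *Assume (2.1) and (H1)–(H5), and consider either of the following cases:*

*(i) $\Psi$ is arbitrary, $u\ge1$ is any fixed integer, and $r=r_u$;*

*(ii) $\Psi$ satisfies (2.3), and $r=\bar r_\vartheta$.*

*There are $c,C>0$ such that, for large $N$, the following holds with probability at least $1-N^{-1-\varepsilon/4}$. For all $k,l\le cN$ with $r(k,l)\le c$,*
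$$\sup_{w\in\mathcal S}|\tilde f_{k,l}(w\mid z)-f(w\mid z)|\le C\Delta(k,l),$$
*where*
$$\Delta(k,l)=C_f\Big(\zeta^{-1}(2k/N)^{\varpi_1}+(l/N)^{\varpi_2}\Big)+r(k,l).$$
*In particular, the bound holds a.co.*

Taking $\varepsilon$ small in (3.2) gives the following consequence.

**Corollary 3.1.** *Assume (2.1), (H1)–(H5), and either (2.2), or (2.3) with $a>\vartheta+1$. Fix $\eta>0$. Then the bound of Theorem 3.1 holds a.co. with $r=\sqrt{N\log N/(kl)}$, uniformly over $k,l\le cN$ with $kl/N\ge N^{4/(a+1)+\eta}$.*

Under (2.2), this range is empty unless $a>3$, so the condition $a>\vartheta+1=2$ is automatic. Maximizing over a rectangle of pairs $(k,l)$ gives the rate of [1], up to the factor $2$ inside $\zeta^{-1}$. A factor of this kind also occurs in the proof given there.

Theorem 3.1 rests on two deviation inequalities and a lemma, which are proved in the Appendix. For measurable functions $g_1,\dots,g_D$ with values in $[0,1]$, put
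$$\xi_{\mathbf i}=\big(g_\mu(X_{\mathbf i})-\mathbb Eg_\mu(X_{\mathbf i})\big)_{\mu\le D},\qquad S=\sum_{\mathbf i\in\mathcal L_{\mathbf n}}\xi_{\mathbf i}.$$
Let $\|\cdot\|$ be the maximum norm. In both propositions, $p\in(0,1]$, and the lower bound required on $N$ does not depend on $g_\mu,D,D_0,p,\lambda$.

**Proposition 3.1.** *Assume (2.1) and $\sum_\mu g_\mu\le1$. Suppose that the indices are split into $D_0$ groups such that, for each group and each finite $G$,*
$$\sum_{\mu\in\mathrm{group}}\operatorname{Var}\Big(\sum_{\mathbf i\in G}\xi_{\mathbf i,\mu}\Big)\le Cp|G|.$$
*Fix $\eta>0$ and an integer $u\ge1$. For large $N$ and $0<\lambda\le N$,*
$$\mathbb P(\|S\|>\lambda)\le N^\eta\left[D_0\Big(\frac{Np}{\lambda^2}\Big)^u+N^{-a}\Big(\frac N\lambda\Big)^{2u}+N\lambda^{-1-a}\right].$$

**Proposition 3.2.** *Assume (2.1), (2.3) and $D\le N$. Suppose that $\mathbb Eg_\mu(X_{\mathbf i})\le Cp$ and $\operatorname{Var}(\sum_{\mathbf i\in G}\xi_{\mathbf i,\mu})\le Cp|G|$ for all $\mu$ and all finite $G$. For each $\eta\in(0,1)$, there is $A\ge1$ with the following property. If $N$ is large, $A\sqrt{Np\log N}\le\lambda\le Np$, and*
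$$\Pi:=N\lambda^{-1-a}+N^{-a}(N^2p/\lambda^2)^\vartheta\le N^{-1-2\eta},$$
*then $\mathbb P(\|S\|>\lambda)\le N^{-1-\eta}$.*

Write $\mathbb G(g)=\sum_{\mathbf i\in\mathcal L_{\mathbf n}}(g(X_{\mathbf i})-\mathbb Eg(X_{\mathbf i}))$.

**Lemma 3.1.** *Under the assumptions of Theorem 3.1, fix finitely many measurable functions $\varphi:\mathcal F\to[0,1]$. For large $N$, the following holds with probability at least $1-N^{-1-\varepsilon/4}$. For all $x,y\in(0,c]$ with $r=r(Nx,Ny)\le c$,*
$$|\mathbb G(\varphi\mathbf 1_{B\times I})|\le CrNxy,\qquad|\mathbb G(\varphi\mathbf 1_{B\times\mathbb R})|\le CrNx,\qquad|\mathbb G(\mathbf 1_{\mathcal F\times I})|\le CrNy.$$
*Here $B$ is any open or closed ball centered at $z$ with probability at most $x$. The set $I$ is any interval of length at most $y$ within distance $y$ of $\mathcal S$.*

*Proof of Theorem 3.1.* Rescaling $\chi$ does not change the estimator, so assume $|\chi|\le d$. We work on the event of Lemma 3.1 with $x=2k/N$ and $y=2l/(c_0N)$. We take for $\varphi$ the constant $1$ and the positive and negative parts of $\mathbf 1_{\{\pm\wp>0\}}(\chi/d)^j$, $j=0,1,2$. Note that $r(Nx,Ny)\le r:=r(k,l)$.

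The ball of radius $\zeta^{-1}(x)$ contains at least $2k(1-Cr)\ge k$ observations, so $h_k\le\zeta^{-1}(2k/N)$. The closed ball of radius $h_k$ contains at least $k$ observations and the open ball contains fewer. Hence $N\zeta(h_k)=k(1+O(r))$. The same argument gives $b_l(w)\le y/2$ and $b_l(w)\asymp l/N$, uniformly on $\mathcal S$.

Almost surely,
$$L(\wp/h)(\chi/h)^j=\sum_\pm\mathbf 1_{\{\pm\wp>0\}}(\chi/d)^j\,(d/h)^jL(\pm d/h).$$
A function of bounded variation on a compact interval is a signed mixture of indicators of subintervals, with finite total mass. This follows from the Jordan decomposition and the layer-cake formula. Apply this fact to $\delta$ and to $t\mapsto t^jL(\pm t)$ on $[0,1]$, and put
$$\widehat V(h,b,w)=\sum_{\mathbf i}L_{\mathbf i}\mathbf v_{\mathbf i}\Big[\frac1b\delta\Big(\frac{w-W_{\mathbf i}}b\Big)-f(w\mid z)\Big].$$
Lemma 3.1 then gives, uniformly over $w\in\mathcal S$, $\zeta(h)\le x$ and $cl/N\le b\le y/2$,
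$$\widehat\Gamma(h)=N\Gamma(h)+O(rk),\qquad\widehat V(h,b,w)=O\big(C_fk(h^{\varpi_1}+b^{\varpi_2})+rk\big).\tag{3.3}$$
Indeed, the first term in the bound on $\widehat V$ bounds its expectation, by (H3) and (H5). Its centered part is $O(rs/b+rk)=O(rk)$.

By (H4), the least eigenvalue of $\widehat\Gamma(h_k)$ is at least a constant times $k$. The result follows from
$$\tilde f_{k,l}(w\mid z)-f(w\mid z)=(1,0)\,\widehat\Gamma(h_k)^{-1}\widehat V(h_k,b_l(w),w).\qquad\square$$

### 3.2. The conditional mode estimator

Let $\tilde\theta_{k,l}\in\mathcal S$ maximize $\tilde f_{k,l}(\cdot\mid z)$ up to an error $1/N$. We add one hypothesis.

- **(H6)** There are $\theta\in\mathcal S$ and $j>0$ such that $f(\theta\mid z)-f(w\mid z)\ge c|w-\theta|^j$ on $\mathcal S$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1 and (H6), $|\tilde\theta_{k,l}-\theta|\le C\Delta(k,l)^{1/j}$ a.co., uniformly over the same pairs $(k,l)$.*

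*Proof.* By (H6), $c|\tilde\theta_{k,l}-\theta|^j\le2\sup_{\mathcal S}|\tilde f_{k,l}-f|+1/N$. Moreover, $\Delta(k,l)\ge1/N$. $\square$

### 3.3. Sharpness of the exponents

Let $k=\lfloor N^\kappa\rfloor$ and $l=\lfloor N^{\kappa'}\rfloor$, where $\kappa,\kappa'\in(0,1)$ and $\gamma=\kappa+\kappa'-1>0$. Define
$$\rho_\infty=\max_{u\in\{1,2,\dots\}}\min\left\{\frac\gamma2-\frac{2-\kappa'}{2u},\ \ \gamma-1+\frac{a-1}{\max(2u,a+1)}\right\},$$
$$\rho_\vartheta=\min\left\{\frac\gamma2,\ \ \gamma-\frac2{a+1},\ \ \frac{\gamma-1}2+\frac{a-1}{2\vartheta}\right\}.$$
The value $\gamma/2$ is the exponent for independent data, and $\rho_\infty<\gamma/2$. When $C_f=0$, Theorem 3.1 gives the a.co. rate $N^{-\rho}$ for every $0<\rho<\rho_\infty$. Under (2.3), it also gives this rate for every $0<\rho<\rho_\vartheta$.

**Theorem 3.3.** *Let $M\ge1$, $a\ge2$ and $0<\rho<\gamma/2$, and let $L,\delta$ satisfy (H5). Suppose that either*

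*(i) $\rho>\rho_\infty$ and $\vartheta=2+(a-1)/(1-\gamma)$, or*

*(ii) $\rho>\rho_\vartheta$ and $1\le\vartheta<a$.*

*Take $\mathcal F=\mathbb R$, $z=0$, $\wp(0,t)=\chi(t,0)=t$ and $\mathcal S=[-1/4,0]$. There is a strictly stationary field, with marginal law uniform on $[-1,1]^2$, that satisfies (2.1), (2.3) and (H1)–(H4) with $\nu=1$ and $C_f=0$, and for which*
$$\sum_{\mathbf n}\mathbb P\Big(\sup_{w\in\mathcal S}|\tilde f_{k,l}(w\mid0)-f(w\mid0)|>N^{-\rho}\Big)=\infty.$$
*If $\rho>\gamma-2/(a+1)$, the field can be chosen to satisfy (2.2).*

A real covariate embeds isometrically in any nontrivial normed space of curves, so these examples belong to the functional model.

The theorem also shows that the conclusion of Corollary 3.1 can fail if $\gamma<4/(a+1)$ or if $a<\vartheta+1$. In the latter case, when $\vartheta\ge a$, apply (ii) with a smaller degree in $(a-1,a)$.

## 4. Applications

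Since the bounds are simultaneous in $(k,l)$, they hold for any data-driven choice within the stated range.

As an example, let $\zeta(h)\asymp h$, $\varpi_1=\varpi_2=1$ and $k=l=\lfloor N^{3/4}\rfloor$. Then $\gamma=1/2$ and the bias is $O(N^{-1/4})$.

To compare with [1], we read the exponent in its condition (A7) as the mixing exponent $Ma$. We also apply that condition to the product of the small ball probability and the response bandwidth, as its blocking argument requires. It then becomes $s\ge N^{(5+2\beta)/a+\eta}$, where $l/N\gg N^{-\beta}$. In this example, it requires $a>11$, and the argument uses (2.2).

Corollary 3.1 gives the rate $N^{-1/4}\sqrt{\log N}$ for $a>7$ under (2.2), and for $a>\max(7,\vartheta+1)$ under (2.3). Neither threshold can be lowered. For $a=13$, the sharp exponents are as follows.

| Size function | Exponent |
|---|---|
| (2.3) with $1\le\vartheta\le12$ | $1/4$ |
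| (2.3) with $12<\vartheta<13$ | $6/\vartheta-1/4$ |
| (2.3) with $\vartheta\ge26$, or $\Psi$ unrestricted | $11/64$ |

The last value is attained at $u=8$. It is the same for every $a\in[12,13]$, so faster mixing within this interval brings no gain in the worst case.

## 5. Conclusions

Under polynomial mixing and (H1)–(H5), the spatial kNN local linear estimator admits a.co. bounds, uniform in both numbers of neighbors, whatever the size function is. For numbers of neighbors that are powers of $N$, the exponent of the stochastic term is sharp for unrestricted $\Psi$, for degrees $\vartheta\ge2+(a-1)/(1-\gamma)$, and for degrees $\vartheta<a$. Some questions remain open.

- For the intermediate degrees, both upper bounds apply, but we do not determine the exact exponent in general.
- We do not settle whether the rate of independent data holds on the boundaries $a=\vartheta+1$ and $\gamma=4/(a+1)$.
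- Our lower bounds concern this density estimator. We make no optimality claim among all estimators, or for the mode.

## Appendix

A quantity is called *negligible* if it is $O(N^{-m})$ for every $m$.

### The decomposition used for both propositions

We may assume $N\lambda^{-1-a}\le1$. Fix an integer $J$, to be chosen large, and put
$$K=\lceil(\max n_i)^{1/J}\rceil,\qquad R=K^M\asymp N^{1/J},\qquad v_j=R^j,\qquad t_j=\lambda(A\log N)^{j-J}.$$
For Proposition 3.1, take $A=1$. For large $N$, we have $t_0\ge1$ and $N\le v_J\le CN$.

Set $\xi_{\mathbf i}=0$ outside $\mathcal L_{\mathbf n}$. Divide $\{1,\dots,K^J\}^M$ recursively, each cube having $R$ children, so that cubes of level $j$ have $v_j$ sites. Write $H_Q=\sum_{\mathbf i\in Q}\xi_{\mathbf i}$.

Call a cube $Q$ of level $j\ge1$ *critical* if $\|H_Q\|>t_j$ and $\|H_{Q'}\|\le t_{j-1}$ for all its children $Q'$. If $\|S\|>\lambda$, descending from the top cube leads to a critical cube, since $\|\xi_{\mathbf i}\|\le t_0$. A critical cube has $v_j>t_j$. Thus
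$$\mathbb P(\|S\|>\lambda)\le\sum_{j\ge1:\ v_j>t_j}\frac{v_J}{v_j}\max_{Q\text{ of level }j}\mathbb P(Q\text{ is critical}).\tag{a1}$$

We split the children of $Q$ into $2^M$ classes according to the parities of their positions. Distinct children in one class are at distance at least $v_{j-1}^{1/M}$.

### Proof of Proposition 3.1

Let $Q$ be critical, and choose $\mu$ with $|H_{Q,\mu}|>t_j$. Children with $|H_{Q',\mu}|\le t_j/(2R)$ contribute at most $t_j/2$ in total, and every other child contributes at most $t_j/\log N$. For large $N$, one class therefore contains $u$ children $Q_1,\dots,Q_u$ with $|H_{Q_i,\mu}|>t_j/(2R)$. By Markov's inequality,
$$\mathbb P(Q\text{ is critical})\le R^u\Big(\frac{2R}{t_j}\Big)^{2u}\max_{Q_1,\dots,Q_u}\sum_\mu\mathbb E\prod_{i\le u}H_{Q_i,\mu}^2,$$
where the maximum is over distinct children in one class.

We first bound sums of covariances without a factor $D$. Let $F,F'$ be random vectors with $\ell^1$ norms at most $2$, and let $|c_\mu|\le1$. With independent symmetric signs $\varsigma_\mu$, inequality (2.4) gives
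$$\Big|\sum_\mu c_\mu\operatorname{Cov}(F_\mu,F'_\mu)\Big|=\Big|\mathbb E_\varsigma\operatorname{Cov}\Big(\sum_\mu\varsigma_\mu c_\mu F_\mu,\sum_\mu\varsigma_\mu F'_\mu\Big)\Big|\le16\,\alpha(\sigma(F),\sigma(F')).$$

Expand the squares $H_{Q_i,\mu}^2$ as sums over pairs of sites. Every coordinatewise product of vectors $\xi_{\mathbf i}$ has $\ell^1$ norm at most $2$ and maximum norm at most $1$. We can therefore factorize the expectation one cube at a time, using the preceding inequality on sets of at most $2u$ sites. This gives
$$\sum_\mu\mathbb E\prod_iH_{Q_i,\mu}^2\le\sum_\mu\prod_i\mathbb EH_{Q_i,\mu}^2+16u\,\Psi(2u,2u)\,v_{j-1}^{2u-a}.$$
Summing within each group shows that the first term on the right is at most $D_0(Cpv_j)^u$.

For large $N$, the $j$th term of (a1) is therefore at most
$$R^{3u+a+1}\Big[D_0\Big(\frac{Np}{\lambda^2}\Big)^u\Big(\frac{v_j}N\Big)^{u-1}+Nv_j^{2u-1-a}\lambda^{-2u}\Big].$$
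Both terms are monotone in $v_j\in[t_0,CN]$. Up to powers of $\log N$, their values at the endpoints are bounded by the three terms in the proposition. It remains to choose $J>(3u+a+2)/\eta$. $\square$

### Proof of Proposition 3.2

**Step 1: a finite family of vectors.** Let $Y_1,\dots,Y_R$ be centered vectors in $\mathbb R^D$ with $\|Y_i\|\le\beta$ and $\sum_i\mathbb EY_{i,\mu}^2\le V$ for every $\mu$. Suppose that the mixing coefficient between $(Y_1,\dots,Y_i)$ and $(Y_{i+1},\dots,Y_R)$ is at most $\bar\alpha$ for every $i$. For $x>0$, put
$$q=D\Big[2\exp\Big(-\frac{x^2}{2V+2\beta^2+2\beta x}\Big)+8R\bar\alpha\Big].$$
We claim that, if $q\le1/2$, then for every integer $m\ge1$,
$$P_m:=\mathbb P\Big(\max_i\|Y_1+\dots+Y_i\|>m(x+2\beta)\Big)\le q^m+2R\bar\alpha.\tag{a2}$$

Fix $\mu$, and let $\mathbb E_i$ denote conditional expectation given $Y_1,\dots,Y_{i-1}$. By (2.4),
$$\mathbb E|\mathbb E_iY_{i,\mu}|\le4\beta\bar\alpha,\qquad\mathbb E|\mathbb E_iY_{i,\mu}^2-\mathbb EY_{i,\mu}^2|\le4\beta^2\bar\alpha.$$
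Hence, outside an event of probability $8R\bar\alpha$, we have $\sum_i|\mathbb E_iY_{i,\mu}|\le\beta$ and $\sum_i\mathbb E_iY_{i,\mu}^2\le V+\beta^2$.

Freedman's inequality [19] concerns a martingale started at $0$ with increments bounded by $B$. It bounds by $\exp(-x^2/(2V'+2Bx/3))$ the probability of reaching $x$ while the predictable variance is at most $V'$. Applying it with $B=2\beta$ and taking a union bound over $\mu$, we find that the partial sums exceed $x+\beta$ in norm with probability at most $q$. The same bound holds for every tail $Y_{i+1},\dots,Y_R$.

Now stop at the first index $i$ at which the norm exceeds $(m-1)(x+2\beta)$. The overshoot is at most $\beta$, so exceeding $m(x+2\beta)$ requires a partial sum of the tail to exceed $x+\beta$. Applying the mixing bound for each value of $i$ gives $P_m\le qP_{m-1}+R\bar\alpha$. Since $P_1\le q$, this proves (a2).

**Step 2: sparsification.** Fix a cube $Q$ of level $j$ with $v=v_j>t_j$, and write $t=t_{j-1}$. Independently of the field and of each other, select the sites of $Q$ with probability
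$$\omega=\min\{1,\ R^3(\lambda+vp)/\lambda^2\}.$$
Let $\widetilde H_{Q'}$ be $\omega^{-1}$ times the sum of the $\xi_{\mathbf i}$ over the selected sites of a child $Q'$.

Suppose that $\omega<1$, and condition on a realization of the field for which $Q$ is critical. Since $\xi_{\mathbf i,\mu}^2\le\xi_{\mathbf i,\mu}+2\mathbb Eg_\mu$, we have $\sum_{\mathbf i\in Q'}\xi_{\mathbf i,\mu}^2\le C(\lambda+vp)$. Each coordinate of $\widetilde H_{Q'}-H_{Q'}$ is thus a sum of independent centered terms bounded by $\lambda/R^3$, with total variance at most $C\lambda^2/R^3$. By Bernstein's inequality,
$$\|\widetilde H_{Q'}-H_{Q'}\|\le t/R\quad\text{for all children }Q',\tag{a3}$$
except with probability at most $2DR\exp(-cRt^2/\lambda^2)$, which is negligible.

Also, $\omega v\ge R^3t_0/\lambda$, so at most $2\omega v$ sites are selected, except with negligible probability. Both statements are trivial when $\omega=1$.

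**Step 3: the selected sites.** Fix a selection of at most $2\omega v$ sites. The vectors $\widetilde H_{Q'}$ are centered, and for every $\mu$,
$$\sum_{Q'}\mathbb E\widetilde H_{Q',\mu}^2\le\frac{Cvp}\omega\le C\Big(vp+\frac{\lambda^2}{R^3}\Big)\le V:=\frac{Ct_j^2}{A^2\log N}.$$
For $j=J$, the last inequality uses the lower bound on $\lambda$. For $j<J$, it also uses $v\le CN/R$.

Let $Y_{Q'}$ be $\widetilde H_{Q'}$ with each coordinate clipped to $[-2t,2t]$. Then $\|\sum_{Q'}\mathbb EY_{Q'}\|\le V/(2t)\le Ct_j/A$. If $Q$ is critical and (a3) holds, no clipping occurs and $\|H_Q-\sum_{Q'}Y_{Q'}\|\le t$.

Within one parity class, (2.3) bounds the mixing coefficient of the $Y_{Q'}$ by
$$\bar\alpha_j=CR^{3\vartheta+a}v^{-a}\Big(\frac v\lambda+\frac{v^2p}{\lambda^2}\Big)^\vartheta.$$
The logarithm of $Nv^{-1-a}(v/\lambda+v^2p/\lambda^2)^\vartheta$ is convex in $\log v$. At $v=t_0$ and $v=v_J$, this expression is at most $\Pi$ times a power of $\log N$, where we use $p\le1$ and $\lambda\le Np$. For large $J$, we therefore have
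$$(v_J/v_j)R\bar\alpha_j\le N^{-1-3\eta/2}.\tag{a4}$$

Apply (a2) in each class to $Y_{Q'}-\mathbb EY_{Q'}$, with $\beta=4t$, $x=C_2t_j/A$ and $m=\lceil4/\eta\rceil$. For a large $C_2$ that does not depend on $A$, the exponential in $q$ is at most $N^{-3}$. Since $D\le N$, (a4) gives $q\le N^{-\eta}$.

Choose $A$ so large that $2^Mm(x+2\beta)+Ct_j/A+t\le t_j$. Averaging over the selection, we obtain
$$\mathbb P(Q\text{ is critical})\le C(N^{-4}+R\bar\alpha_j).$$
The result follows from (a1) and (a4). $\square$

### Proof of Lemma 3.1

Let $\mathcal A$ be a set as in (H2), with $p=\zeta(h)|I|\le1$, and let $|g|\le\mathbf 1_{\mathcal A}$. By (H2), (H3) and (2.4),
$$|\operatorname{Cov}(g(X_{\mathbf i}),g(X_{\mathbf j}))|\le C\min\{p^{1+1/\nu},\ |\mathbf i-\mathbf j|^{-Ma}\},\qquad\mathbf i\ne\mathbf j.$$
Split the sum over $\mathbf j$ at $|\mathbf i-\mathbf j|^M=p^{-1/\nu}$. Since $\nu\le a-1$, this gives
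$$\operatorname{Var}\sum_{\mathbf i\in G}g(X_{\mathbf i})\le C(p+p^{(a-1)/\nu})|G|\le Cp|G|.\tag{a5}$$
Suppose that $g_\mu\ge0$ and $\sum_\mu g_\mu\le\mathbf 1_{\mathcal A}$. Averaging (a5) over $g=\sum_\mu\varsigma_\mu g_\mu$ gives the same bound for the sum of the variances.

The function $r$ decreases in both arguments, and $r\le c$ forces $x,y\ge1/N$. It therefore suffices to treat the $O(\log^2N)$ dyadic pairs $(x,y)$. Fix one, write $s=Nxy$, and consider the first bound, with $p=xy$.

The variable $U=\zeta(d(z,Z))$ is uniform on $[0,1]$, and $\{U\le t\}$ is a ball of probability $t$. Cover the $4y$-neighborhood of $\mathcal S$ by $O(1/y)$ consecutive cells of length $y$. Let $m$ be a power of $2$ in $[1/r,2/r)$. Divide each cell, and also $[0,x]$, into $m$ equal parts.

A *corner function* is a function $\varphi\mathbf 1_{\{U\le t\}}\mathbf 1_{\{w'<W\le w''\}}$, where $t$ is a grid point, $w'$ is the left end of a cell, and $w''$ is a grid point of that cell. Rounding the radius and the endpoints places each $\varphi\mathbf 1_{B\times I}$ between two signed sums of boundedly many corner functions. By (H3), the expectations of these two sums differ by at most $Cp/m\le Crp$. It thus suffices to bound $|\mathbb G|$ on the corner functions by $\lambda=ArNp$. Here $\lambda\le Np$ if $c$ is small.

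*Case (ii).* There are at most $Cm^2/y\le Cs/(y\log N)\le N$ corner functions. By (3.2), we have $\lambda\ge A\sqrt{Np\log N}$ and $\Pi\le2N^{-1-2\varepsilon}$. Proposition 3.2 applies with $\eta=\varepsilon/2$.

*Case (i).* Take $A=1$. Each corner function is a.s. a sum of at most $(1+\log_2m)^2$ functions of the form $\varphi$ times the indicator of a dyadic rectangle in $(U,W)$. For each pair of dyadic depths, these functions have disjoint supports. Grouping them by cell gives the setting of Proposition 3.1 with $D_0\le C/y$.

By (3.1), each of the three terms in that proposition is $O(N^{-1-2\varepsilon})$ at $\lambda$. Apply the proposition with $\eta=\varepsilon$ and threshold $\lambda/(1+\log_2m)^2$. The change of threshold and the union over depths cost only powers of $\log N$.

For the other two bounds, omit one coordinate and take $p=x$ or $p=y$. Then $Np\ge s$, so all the estimates above remain valid with $\lambda=ArNp$. A union bound completes the proof. $\square$

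### Proof of Theorem 3.3

By decreasing $\rho$ slightly while preserving the strict inequalities, it suffices to obtain an error of at least $cN^{-\rho}$. We first work at one large scale $N=n^M$, and put
$$h=N^{\kappa-1},\qquad b=N^{\kappa'-1},\qquad\tau=N^{-\rho},\qquad\lambda=N^{\gamma-\rho}.$$

**Step 1: a field of labels.** Let $p\asymp hb=N^{\gamma-1}$. We construct a stationary field $\sigma$ with values in $\{0,\pm1,\dots,\pm D\}$ and with the following two properties.

- **(P1)** Each nonzero label has probability $p/2$. The law of $(\sigma_{\mathbf i},\sigma_{\mathbf j})$, $\mathbf i\neq\mathbf j$, is at most $C$ times the product of the marginals.
- **(P2)** For some $v$ that tends to infinity with $N$, the mixing coefficient of $\sigma$ is at most $C(|G|+|G'|)^\vartheta v^{-a}$. It vanishes when $\operatorname{dist}(G,G')>Cv^{1/M}$.

We also couple $\sigma$ with an i.i.d. field $\sigma^0$ having the same marginal. Finally, we specify an event $E$, independent of $\sigma^0$, with $\mathbb P(E)\ge c/N$.

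*Case A: $\rho\ge\gamma-2/(a+1)$.* Take $D=1$. At each site, independently with probability $N^{-2}$, place a cube of side $\lceil\lambda^{1/M}\rceil$ and volume $v\asymp\lambda$. A site is covered with probability $\omega\le vN^{-2}$. For large $N$, we have $\omega\le p^2$. Also $\omega\le Cv^{-a}$, because $\lambda^{1+a}\le N^2$.

Covered sites receive the label $+1$. The other sites receive the values of an independent i.i.d. field $\tilde\sigma$, whose law is adjusted to give the required marginal. Property (P1) follows from $\omega\le p^2$.

The labels on $G$ agree with $\tilde\sigma$ outside an event of probability $\omega|G|$, and $\tilde\sigma$ on $G$ is independent of $\sigma$ on $G'$. By symmetry, the mixing coefficient is at most $2\omega\min(|G|,|G'|)$. This proves (P2), with a size function of type (2.2).

Let $E$ be the event that exactly one cube meets $[1,2n]^M$ and that it lies in $[1,n]^M$. Then $\mathbb P(E)\ge c/N$. Since $N\omega\to0$, we can couple $\tilde\sigma$ and $\sigma^0$, independently of the cubes, so that they agree on $[1,2n]^M$ with probability tending to $1$.

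*Case B: $\rho<\gamma-2/(a+1)$.* Put $T=N^{\gamma-2\rho}\ge1$ and $\omega=1/(ND)$, with $D$ and an integer $u$ chosen as follows.

- In part (ii), take $D=1$ and $u=\lfloor\vartheta\rfloor+1$. The inequality $\rho>\rho_\vartheta$ gives $p\tau^2\le CN^{-(a-1)/\vartheta}$ and $\omega T^{u-1}\le N^{\vartheta-a}$.
- In part (i), take $D=\lfloor1/(16b)\rfloor$, and let $u$ be the least integer with $2u(1-\gamma+\rho)\ge a-1$. Then $a+1<2u\le\vartheta$ and $(p\tau)^{2u}\le CN^{1-a}$. At the integer $u-1$, the second entry of the minimum defining $\rho_\infty$ exceeds $\rho$. The first entry is therefore less than $\rho$, that is, $(u-1)(\gamma-2\rho)<2-\kappa'$.

In both parts, for some $\eta>0$ and all large $N$,
$$\omega T^{u-1}\le N^{-\eta}.\tag{a6}$$

Consider a cube $Q$ of side $4n$ and volume $v$, initially carrying i.i.d. labels. Let $\mathbb E'$ denote conditional expectation given their absolute values. Fix $\mu$, put $x_{\mathbf i}=\operatorname{sign}(\sigma_{\mathbf i})\mathbf 1_{\{|\sigma_{\mathbf i}|=\mu\}}$, and let $e_j$ be the $j$th elementary symmetric polynomial in the $x_{\mathbf i}$. Define
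$$\Lambda=\frac12\prod_{\mathbf i\in Q}(1+\tau x_{\mathbf i})+\frac12\prod_{\mathbf i\in Q}(1-\tau x_{\mathbf i})=\sum_{j\ge0}\tau^{2j}e_{2j},\qquad q=\sum_{j<u}\tau^{2j}e_{2j}.$$
Then $\mathbb E'\Lambda=\mathbb E'q=1$. The event $\Omega_\mu=\{\sum_{\mathbf i}x_{\mathbf i}^2\le2vp\}$ has probability tending to $1$, and on it $\mathbb E'q^2\le CT^{2u-2}$.

Bonami's inequality [20, Chapter 9] gives $\|q\|_m\le(m-1)^{u-1}\|q\|_2$ for $m\ge2$, for every polynomial of degree at most $2u-2$ in independent symmetric signs. By (a6) and Markov's inequality, $\mathbb E'[|q|\mathbf 1_{\{|q|>1/(2\omega)\}}]$ is therefore negligible on $\Omega_\mu$. Put
$$\bar q=q\mathbf 1_{\{|q|\le1/(2\omega)\}}+\mathbb E'\big[q\mathbf 1_{\{|q|>1/(2\omega)\}}\big],\qquad\phi_\mu=1+\omega(\Lambda-\bar q)\mathbf 1_{\Omega_\mu}.$$
Then $\mathbb E'\phi_\mu=1$, the function $\phi_\mu$ is even in the signs, and $\phi_\mu\ge\omega\Lambda\ge0$ on $\Omega_\mu$.

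Give the labels in $Q$ the density $\prod_\mu\phi_\mu$ with respect to the i.i.d. law. Their absolute values remain i.i.d. and the law is invariant under a global change of sign. This proves (P1) within $Q$.

For $G\subset Q$, integrating out the signs outside $G$ turns $\Lambda-q$ into the corresponding polynomial $\Lambda_G-q_G$ formed from $G$. Given the absolute values, the signs belonging to different $\mu$ are independent. The law on $G$ is therefore within total variation distance
$$D\omega\,\mathbb E|\Lambda_G-q_G|+N^{-a}\tag{a7}$$
of the i.i.d. law, where the expectation is taken under the latter.

On $G$, the $e_j$ are orthogonal, and both $\mathbb Ee_j^2$ and $\mathbb E|e_j|$ are at most $(|G|p)^j/j!$. Put $y=|G|p\tau^2$. If $y\le1$, summing the terms of degree at least $2u$ gives $\mathbb E|\Lambda_G-q_G|\le Cy^u$. If $y\ge1$, then $\mathbb E|\Lambda_G-q_G|\le1+\mathbb E|q_G|\le Cy^{u-1}$. In part (ii), both bounds are at most $Cy^\vartheta$.

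The same argument with the $L^1$ bounds gives $\mathbb E|\Lambda_G-q_G|\le C(|G|p\tau)^{2u}$, which we use in part (i). Since $D\omega=1/N$, the quantity (a7) is at most $C|G|^\vartheta N^{-a}$ in both parts.

To obtain a stationary field, place a cube of side $4n$ at each site independently with probability $1/v$, and retain the cubes that meet no other. Use the law above independently in each retained cube, and i.i.d. labels elsewhere. The resulting field has range $O(n)$ and satisfies (P1).

As $\vartheta\ge1$, summing over the retained cubes shows that the law on any finite $G$ is within $C|G|^\vartheta N^{-a}$ of the i.i.d. law. The mixing coefficient is at most three times this distance for $G\cup G'$. This proves (P2).

On $\Omega_\mu$, we have $\phi_\mu\ge(\omega/2)\prod_{\mathbf i}(1+\tau x_{\mathbf i})$. We can therefore realize the field with $|\sigma|=|\sigma^0|$, using an independent coin of success probability $\omega/2$ for each retained cube and each $\mu$. If the coin succeeds and $\Omega_\mu$ holds, each label $-\mu$ of $\sigma^0$ in the cube is changed to $+\mu$ independently with probability $\tau$. If the coin fails and $\Omega_\mu$ holds, these signs are drawn from the residual law.

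Let $E$ be the event that a retained cube contains $[1,2n]^M$ and that one of its coins succeeds. The containment has probability at least $(2n)^Mv^{-1}(1-1/v)^{2^Mv}\ge c$. Hence $\mathbb P(E)\ge cD\omega=c/N$.

**Step 2: superposing the scales.** Let $P_0$ be the uniform law on $[-1,1]^2$. Under $P_0$, we have $f=1/2$, $\zeta(h)=h$ and $\Gamma(h)=h\Gamma_*$ for $h\le1$, where
$$\Gamma_*=\tfrac12\int L(t)(1,t)^\top(1,t)\,dt$$
is positive definite. Thus (H1), (H3) and (H4) hold.

The function $L_*(t)=(1,0)\Gamma_*^{-1}(1,t)^\top L(t)$ has bounded variation and integral $2$. We can therefore choose $x_0,y_0,\eta_0$ such that $L_*\ge c$ on $[x_0-2\eta_0,x_0+2\eta_0]$, an interval that avoids $0$, and $\delta\ge c$ on $[y_0-2\eta_0,y_0+2\eta_0]$. For $\mu\le D$, put $w_\mu=-4b(\mu-1)\in\mathcal S$ and
$$\mathcal R_\mu=\Big\{(t,w):\Big|\frac th-x_0\Big|\le\eta_0,\ \Big|\frac{w_\mu-w}b-y_0\Big|\le\eta_0\Big\},\qquad\mathcal R_{-\mu}=\mathcal R_\mu+(0,\tfrac12).$$

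Choose scales $N_j=n_j^M$ recursively, with $N_0=1$; from here on, $n_j$ denotes the side length at scale $j$. Let $\mathcal U_j$ be the union of the rectangles of scale $j$. We take $N_j$ so large that:

- the sets $\mathcal U_j$ are disjoint, and $P_0(\mathcal U_j)\le2^{-j-1}N_{j-1}^{-3}$;
- the volume $v$ in (P2) at least doubles from one scale to the next;
- the estimates of Steps 1 and 3 hold.

Put $\mathcal B_j=[-1,1]^2\setminus\bigcup_{i<j}\mathcal U_i$, so that $P_0(\mathcal B_j)\ge1/2$. Take independent label fields, using $p=2P_0(\mathcal R_1)/P_0(\mathcal B_j)$ at scale $j$.

At each site, find the first scale with a nonzero label, and draw $X_{\mathbf i}$ uniformly from the rectangle carrying that label. If all labels vanish, draw it uniformly from $\bigcap_j\mathcal B_j$. These draws are conditionally independent. We realize them so that changing the sign of a label only translates the response by $1/2$.

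The field $X$ is stationary with marginal $P_0$. By (P1), the independence of the scales and $P_0(\mathcal B_j)\ge1/2$, its pair laws are at most $C\,P_0\otimes P_0$. Thus (H2) holds with $\nu=1$.

For independent pairs of $\sigma$-fields, the mixing coefficient between the two joins is at most the sum of the coefficients [21, Theorem 5.1]. Summing (P2) over the scales with $Cv^{1/M}\ge\operatorname{dist}(G,G')$ gives (2.1) and (2.3). In Case A, it gives (2.2).

**Step 3: the error of the estimator.** Let $X^{(j)}$ be the field that uses only the scales below $j$, with independent uniform points of $\mathcal B_j$ at the remaining sites. Its law does not depend on $N_j$. It can be realized by using $\sigma^0$ at scale $j$.

This field has finite range and satisfies (H1)–(H4), so it satisfies (2.1) and (2.2) for every $a$. By Lemma 3.1(ii), that is, Lemma 3.1 in case (ii), it obeys the bounds of that lemma and (3.3) with $r=O(\sqrt{\log N/s})=o(\tau)$, with probability tending to $1$. Here and below, limits are taken as $N_j\to\infty$ with the earlier scales fixed.

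Consider a window whose sides all lie in $[n_j,(1+\eta_1)n_j]$, for a small fixed $\eta_1$. The fields $X$ and $X^{(j+1)}$ can be coupled to agree on this window outside an event of probability $O(N_j^{-2})$.

Condition on the event $E$ of scale $j$, which is independent of $X^{(j)}$. In Case A, put $\mu=1$. In Case B, let $\mu$ be the first index whose coin succeeds. With conditional probability tending to $1$, the sample from $X^{(j+1)}$ is obtained from that of $X^{(j)}$ by two kinds of changes.

1. Between $c\lambda$ and $C\lambda$ points are replaced by points of $\mathcal R_\mu$. Only $o(\lambda)$ of the removed points lie in $[-2h,2h]\times[w_\mu-2b,w_\mu+2b]$.
2. Other points keep their covariate, and their response moves between two positions outside $[w_\mu-2b,w_\mu+2b]$.

To justify the counts, note that the sites with no label at earlier scales form a field of finite range and density at least $1/2$. Chebyshev's inequality then gives the number of replaced points in both cases. In Case A, the expected number of removed points in the stated rectangle is $O(\lambda hb)=o(\lambda)$. In Case B, the removed points belong to $\mathcal R_{-\mu}$, which is disjoint from that rectangle.

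Since $\lambda=o(\min(k,l))$, the modified sample satisfies $h_k\sim k/N$ and $b_l(w_\mu)\sim l/N$. Changes of the second kind therefore have no effect on the estimate at $w_\mu$. By (3.3), with $C_f=0$,
$$\widehat\Gamma=k(\Gamma_*+o(1)),\qquad\widehat V=\frac1{b_l}\sum_{\text{new points}}L_{\mathbf i}\mathbf v_{\mathbf i}\,\delta\Big(\frac{w_\mu-W_{\mathbf i}}{b_l}\Big)+o\Big(\frac\lambda b\Big).$$
Here we used $kr=o(\lambda/b)$ and $\lambda=o(\lambda/b)$.

If $\eta_1$ is small, every new point has $L_*(Z_{\mathbf i}/h_k)\ge c$ and $\delta((w_\mu-W_{\mathbf i})/b_l)\ge c$. Consequently,
$$\tilde f_{k,l}(w_\mu\mid0)-\frac12\ \ge\ \frac{c\lambda}{kb}\ \ge\ cN^{-\rho}.$$

For each of these windows, the error of the estimator computed from $X$ is thus at least $cN^{-\rho}$ with probability at least $c/N_j$. There are at least $cN_j$ such windows at scale $j$, and the constants do not depend on $j$. Each scale contributes a fixed positive amount to the series, which therefore diverges. $\square$
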